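# Federated Dropout with Unequal Rates: Deployment Error and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated dropout lets each edge device train a random subnet at a dropout rate suited to its resources, while the deployed model runs at rate zero. We ask whether a network can use the rate to tell the devices apart, and what this does to the deployed model. For two-layer ReLU networks with squared loss, we show that the network learns to predict labels from the rate, so deployment becomes an extrapolation. Suppose two device classes have different mean labels and rates near a small $\gamma$ that differ by $\Delta$. Then every optimal network of width $n$ has deployment error of order $\min\{n\Delta,\gamma/\Delta\}$, up to $O(\gamma)$. A gap of order $1/n$ already causes constant error, and the worst excess loss is $\Theta(n\gamma)$, against $O(\gamma^2)$ for equal rates. Training from a random initialization exhibits the same failure. Finally, we prove that the failure is absent for all datasets exactly when all devices have the same rate distribution, and we give optimal allocation rules under this constraint.

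**Index Terms**—Federated edge learning, dropout, non-IID data, deployment error, resource allocation.

## I. Introduction

Federated edge learning trains a shared model on data that remain at wireless devices [2]. Its speed is limited by both their radio links and their processors. Federated dropout (FedDrop) [3], [4] relieves both by giving each device a random subnet produced by dropout [5]. Xie et al. [1] adapt the rate of each device to its channel. They derive a convergence bound that increases with every rate, and allocate bandwidth to minimize it.

The related theory falls into three categories. The first bounds the error of subnet training. Zhou et al. [6] treat device-dependent masks, and Shulgin and Richtárik [7] identify an irreducible bias on quadratics. Demidovich et al. [8] prove convergence for the masked objective with device-dependent mask distributions. They also compare masked and unmasked minimizers for strongly convex losses. These guarantees are expressed through the amount of masking, curvature and weight norms, and do not isolate the effect of *differences* between rates.

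The second category compares masked and unmasked networks at a single rate. Helmbold and Long [9] observe that dropout changes the mean output of a ReLU network. Manita et al. [10] construct networks that are accurate with random masks but inaccurate with their means, and ask why training should avoid such networks. The wide limits of Chizat et al. [11] mask hidden units only, so the mean output there is independent of the rate.

The third category studies how system heterogeneity interacts with data heterogeneity. Unequal numbers of local steps replace the device weights by other nonnegative weights [12]. Empirically, subnet size also confounds estimates of label skew [13].

The design in [1] suggests a question that, to our knowledge, has not been asked. If the rate depends on the device, and devices hold different labels, then the rate carries information about the label. *Does the network exploit this information, and what does it then predict at rate zero?* Our contributions are as follows.

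- **Sharp deployment error:** We give matching bounds for all optimal networks. Unlike the existence result of [10], these show that the training objective forces the failure. The critical gap is of order $1/n$.
- **Training dynamics:** With both layers trained, the deployed model drifts by order $t\Delta$ in $t$ rounds. In the wide, long-time limit, its error is of order $\Delta^{-(K-1)}$ for $K$ devices.
- **Rate and bandwidth design:** Equality of the rate distributions is necessary and sufficient to prevent the failure of optimal networks. We solve the resulting allocation problem for static channels and give a minimal correction of any policy under fading.
- **Closed-form examples:** Effective aggregation weights can be negative, and lowering one device's rate can increase the deployed loss without bound.

We use several known ideas: the mean–variance decomposition of dropout [10], [14], variance reduction by replicating neurons [10], [15], and comparison with random features [16]. Theorem 2(c) is akin to flat limits in kernel interpolation [17].

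Section II presents the model, and Section III analyzes the deployment error. Section IV treats resource allocation, Section V gives examples, and Section VI concludes.

## II. System Model

### A. Network Model

A server coordinates $K$ devices. Device $k$ has aggregation weight $\alpha_k>0$, bandwidth share $\rho_k$, dropout rate $\gamma_k\in[0,\theta]$ with $\theta<1$, and keep rate $p_k=1-\gamma_k$. The latency, energy and bandwidth constraints of [1] have the form

$$p_k\Big(\frac{T_k^{\rm com}}{\rho_k}+T_k^{\rm cmp}\Big)\le T_0,\qquad p_k\Big(\frac{E_k^{\rm com}}{\rho_k}+E_k^{\rm cmp}\Big)\le E_k,\qquad \sum_k\rho_k\le1. \tag{1}$$

The coefficients are positive and may depend on the channel. The allocation in [1] minimizes $\sum_k\alpha_k/p_k$.

### B. Federated Learning Model

Draw a device $\kappa$ with probabilities $\alpha_k$, and a sample $(x,y)$ from its data. We assume $\mathbb Ey^2<\infty$. The input has finite support $\mathcal X\subset\mathbb R^D$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of its distribution when applied to functions. Put

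$$\bar y(x)=\mathbb E[y\mid x],\qquad y_k(x)=\mathbb E[y\mid x,\kappa=k].$$

The network is

$$f(x;w)=\sum_{i=1}^n a_i\,\sigma(v_i^\top x),\qquad \sigma(z)=\max\{z,0\}.$$

Its loss is $\mathbb E(f-y)^2=F^*+\mathcal E(w)^2$, where $F^*=\mathbb E(y-\bar y)^2$. We call $\mathcal E(w)=\|f(\cdot;w)-\bar y\|$ the *deployment error*.

**Assumption 1 (Inputs).** One of the following holds.

- *Categorical inputs:* each input is $e_j+e_D$ for some $j<D$, a one-hot vector with a bias coordinate. Set $r=1$ and $\ell(u)=1$.
- *Generic inputs:* $D\ge3$, no input has a zero entry, and no two inputs are proportional on any pair of coordinates. Set $r=D-2$ and $\ell(u)=1-u$.

### C. Dropout

Write the rate of the sampled device as

$$\Gamma=\gamma+\Delta Z,\qquad |Z|\le1,\quad 0\le\Delta\le\gamma,\quad 0<\gamma+\Delta\le\theta .$$

Given $\kappa$, the variable $Z$ is independent of the data. Rates are *static* if $Z=z_\kappa$ is determined by the device, and may be random under fading. The coupling between rates and labels is

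$$b(x)=\operatorname{Cov}(y,Z\mid x).$$

For example, $b\ne0$ if there are two devices with different $z_k$ that disagree on the mean label of a shared input.

As in [1], the mask $m$ acts on all weights. Given $\Gamma$, its entries are independent, equal to $0$ with probability $\Gamma$ and to $1/(1-\Gamma)$ otherwise. The FedDrop objective is

$$J(w)=\mathbb E\big(f(x;w\circ m)-y\big)^2 .$$

A width-$n$ network is *optimal* if $J(w)\le\inf J+\gamma/n$, the infimum being over width $n$.

### D. FedDrop Framework

Initially $a_i=0$, and the $v_i$ are independent and uniform on the unit sphere. In each round the server draws fresh masks $m_k$ and updates

$$w^{(t+1)}=w^{(t)}-\frac{\eta}{2n}\sum_k\alpha_k\nabla_w\,F_k(w\circ m_k)\Big|_{w=w^{(t)}}, \tag{2}$$

where $F_k$ is the local mean squared error and $\sigma'(0)\in[0,1]$.

Throughout, $c,C,C_0>0$ depend only on $\theta$, $\eta$ and the distribution of $(\kappa,x,y,Z)$. They never depend on $n$, $\gamma$, $\Delta$ or the number of rounds.

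## III. Deployment Error Analysis

### A. Mean Response and Variance

Let $x_S$ be $x$ with its coordinates outside $S$ set to zero. By homogeneity of $\sigma$, the mean subnet output at rate $u$ is

$$\mu(x,u)=\sum_i a_i\varphi_{v_i}(x,u),\qquad 
\varphi_v(x,u)=\sum_{S\ne\emptyset}(1-u)^{|S|-1}u^{D-|S|}\sigma(v^\top x_S). \tag{3}$$

This is a polynomial in $u$ of degree less than $D$, and the deployed model is $\mu(\cdot,0)$. Primes denote derivatives in $u$.

Let $V_i$ be the variance of the masked output of neuron $i$ given $(x,\Gamma)$, averaged over $(x,\Gamma)$. Conditional independence gives

$$J(w)=\mathbb E\big(\mu(x,\Gamma)-y\big)^2+W,\qquad W=\sum_iV_i . \tag{4}$$

Let $\mathcal P$ be the finite-dimensional span of the $\varphi_v$. For $v$ uniform on the sphere, the second-moment matrix of $\varphi_v$ in a basis of $\mathcal P$ is positive definite. Its inverse defines an inner product on $\mathcal P$ in which

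$$\psi_{x,u}=\mathbb E_v[\varphi_v(x,u)\,\varphi_v]\quad\text{satisfies}\quad\langle\psi_{x,u},g\rangle_{\mathcal P}=g(x,u).$$

**Lemma 1.** The space $\mathcal P$ contains every function $\ell(u)P_x(u)$, where the $P_x$ are arbitrary polynomials of degree at most $r$. For categorical inputs, it contains no others.

*Proof.* For $x=e_j+e_D$,

$$\varphi_v(x,u)=(1-u)\sigma(v_j+v_D)+u[\sigma(v_j)+\sigma(v_D)].$$

The choice $v=e_j$ gives the indicator of this input, and $v=e_j-e_D$ gives $u$ times that indicator.

For generic inputs and $|S|\ge2$, the vector $x_S$ is parallel to no other $x'_{S'}$ with $S'\neq\emptyset$. In any identity $\sum\lambda_{x,S}\sigma(v^\top x_S)\equiv0$, its term is therefore the only one with a kink along $x_S^\perp$. Hence $\lambda_{x,S}=0$. By duality, a network can take arbitrary values at all $x_S$ with $|S|\ge2$ while vanishing at those with $|S|=1$. The corresponding coefficients in (3) are $1-u$ times a basis of the polynomials of degree at most $D-2$. ∎

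The next lemma shows how much variance is needed to make the output depend on the rate.

**Lemma 2.**

(a) If $n\ge\dim\mathcal P$, every $g\in\mathcal P$ is the mean response of a network with $W\le C\gamma\|g\|_{\mathcal P}^2/n$.

(b) If $\Delta\le\gamma/2$, every network satisfies

$$|\partial_u^j\mu(x,u)|\le C\gamma^{-j/2}\sqrt{nW},\qquad j=1,2,\quad 0\le u\le\gamma+\Delta .$$

*Proof.* (a) Fix a basis of $\mathcal P$ consisting of functions $\varphi_v$. A corresponding neuron with output weight $a$ has output bounded by $C|a|$ and loses a weight with probability at most $C\gamma$. Its variance is thus at most $C\gamma a^2$. Divide each basis coefficient of $g$ equally among $\lfloor n/\dim\mathcal P\rfloor$ copies of that neuron.

(b) Fix $i$ and $x$. Put $h_S=a_i\sigma(v_i^\top x_S)$, $h=a_i\sigma(v_i^\top x)$ and $q=D-|S|$. The variance of a discrete variable is at least the product of the probabilities of two outcomes times the squared difference of its values there.

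Compare the full mask with the mask dropping only $a_i$, and with the mask keeping exactly $a_i$ and $S$. Since $\gamma/2\le\Gamma\le\theta$, this gives

$$V_i\ge c\gamma h^2,\qquad V_i\ge c\gamma^q(h_S-h)^2 .$$

Thus $|h_S|\le C\sqrt{V_i}\,\gamma^{-\max\{q,1\}/2}$. The $j$th derivative of its coefficient in (3) is $O(\gamma^{\max\{q-j,0\}})$, so their product is $O(\gamma^{-j/2}\sqrt{V_i})$. Sum over $S$ and $i$, using $\sum_i\sqrt{V_i}\le\sqrt{nW}$. ∎

**Remark 1 (Wide limit).** Fix $\gamma$ and $\Delta$, and let $n\to\infty$. By (4) and Lemma 2(a), the responses $\mu(x,\Gamma)$ of optimal networks converge in $L^2$ to the orthogonal projection of $y$ onto $\{g(x,\Gamma):g\in\mathcal P\}$.

### B. Optimal Networks

**Theorem 1.** There is $C_0$ such that the following holds whenever $n\gamma\ge C_0$ and $\Delta\le\gamma/C_0$. Let $w$ be any optimal network, and put

$$\Phi=\min\{n\Delta,\ \gamma/\Delta\},$$

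with $\Phi=0$ if $\Delta=0$.

(a) $\mathcal E(w)\le C\sqrt{n\gamma}$.

(b) If $n\Delta^2\le\gamma$, or if $Z$ takes two values, then $\mathcal E(w)\le C(\Phi+\gamma)$.

(c) In the situation of (b), suppose $b\ne0$. For generic inputs, suppose also that $\gamma\le1/C_0$. Then

$$\mathcal E(w)\ge c\,\Phi-C\gamma .$$

*Proof.* See Appendix A. ∎

Equal rates thus give excess loss $O(\gamma^2)$ uniformly in the width. Under the conditions of (c), the worst gap gives excess loss $\Theta(n\gamma)$ once $n\gamma$ is large, and $\Delta=\sqrt{\gamma/n}$ attains this order.

The proof makes the following balance precise. Giving the response a slope $s$ in the rate gains order $s\Delta$ in fit and costs order $s^2(\Delta^2+\gamma/n)$. The best slope is then extrapolated over a distance $\gamma$.

A single mask distinguishes two rates only when their gap is at least of order $\sqrt{\gamma/n}$. The damage begins much earlier, at $\Delta\asymp1/n$, where the expected subnet sizes differ by a bounded number of weights. The weights must grow with the error, since $|f|\le C\|w\|^2$. Analyses that assume a fixed bound on the weights, such as [1], therefore exclude this growth from the outset.

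### C. Trained Networks

Let the rates be static. Fix $\eta>0$ with $\eta\|\psi_{x,u}\|_{\mathcal P}^2\le1$ on $\mathcal X\times[0,\theta]$, and define

$$g_0=0,\qquad g_{t+1}=g_t-\eta\,\mathbb E\big[(g_t(x,\Gamma)-y)\,\psi_{x,\Gamma}\big]. \tag{5}$$

Let $g^*$ be the element of $\mathcal P$ of least norm with $g^*(\cdot,\gamma)=\bar y$. This is the limit of (5) for equal rates.

**Theorem 2.**

(a) For $T\ge1$ and $0<\varepsilon\le1$, the iterates (2) satisfy

$$\Pr\Big\{\max_{t\le T}\|f(\cdot;w^{(t)})-g_t(\cdot,0)\|>\varepsilon\Big\}\le\frac{CT^2}{\varepsilon\sqrt n}.$$

Moreover, $\|g^*(\cdot,0)-\bar y\|\le C\gamma$. The following hold for each fixed $\gamma\in(0,\theta)$ outside a finite set depending only on $\mathcal X$.

(b) If $b\neq0$, there is a nonzero function $h$ on $\mathcal X$ such that, as $\Delta\to0$, $t\to\infty$ and $t\Delta^2\to0$,

$$g_t(\cdot,0)=g^*(\cdot,0)+t\Delta\,h+o(1+t\Delta).$$

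(c) Suppose $2\le K\le r+1$, the $z_k$ are distinct, every device sees every input, and

$$d(x)=\sum_k\frac{y_k(x)}{\prod_{j\ne k}(z_k-z_j)}$$

is not identically zero. Then for $\Delta>0$, $g_t$ converges to a limit with $g_\infty(\cdot,\gamma_k)=y_k$ for all $k$. As $\Delta\to0$, the function $\Delta^{K-1}g_\infty(\cdot,0)$ has a nonzero limit.

*Proof.* See Appendix B. ∎

For instance, take $t=\lceil\Delta^{-3/2}\rceil$ and $n\ge\Delta^{-7}$ in (a) and (b). FedDrop then has deployment error $\Theta(\Delta^{-1/2})$ with probability tending to one. In (c), each device's subnets fit its own regression function exactly, while the deployed model diverges as the rates approach one another.

## IV. Joint Design of Dropout Rates and Resource Allocation

Call an allocation *aligned* if all devices have the same rate distribution, that is, if $Z$ is independent of $\kappa$. Their rates may still differ within a round.

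**Theorem 3.**

(a) If the allocation is aligned, $n\gamma\ge C_0$ and $\Delta\le\gamma/2$, then every optimal network has $\mathcal E(w)\le C\gamma$.

(b) If it is not aligned, let $j\ge1$ be the least order for which $\mathbb E[Z^j\mid\kappa]$ is nonconstant. There are a dataset satisfying Assumption 1 and a polynomial $P$ of degree $j$ such that, for all admissible $\gamma$ and $\Delta>0$, optimal networks satisfy

$$\lim_{n\to\infty}\mathcal E(w)=|P(-\gamma/\Delta)|.$$

*Proof.* See Appendix C. ∎

In particular, equalizing the average rates is not enough. We therefore minimize the cost $\sum_k\alpha_k\mathbb E[1/p_k]$ of [1] subject to (1) and alignment. The bandwidth that device $k$ needs at keep rate $p$ is

$$\bar\rho_k(p)=\max\Big\{\frac{pT_k^{\rm com}}{T_0-pT_k^{\rm cmp}},\ \frac{pE_k^{\rm com}}{E_k-pE_k^{\rm cmp}}\Big\},$$

interpreted as infinite if a denominator is nonpositive.

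**Proposition 1.**

(a) For static channels, let $p^*$ be the largest $p\le1$ with $\sum_k\bar\rho_k(p)\le1$. If any aligned policy is feasible, then $p_k=p^*$ and $\rho_k=\bar\rho_k(p^*)$ is optimal among all aligned policies, including randomized ones.

(b) Under fading, let a feasible policy produce rates $\gamma_k^0$ with quantile functions $Q_k$. Write $\gamma_k^0=Q_k(U_k)$ with $U_k$ uniform on $(0,1)$, randomizing at atoms. Then

$$\gamma_k=\max_jQ_j(U_k)$$

is aligned and feasible with the same bandwidths. It has the least cost among aligned policies that never lower any $\gamma_k^0$.

*Proof.* (a) Each $\bar\rho_k$ is convex and increasing. If a feasible aligned policy has mean keep rate $\bar p$, Jensen's inequality gives $\sum_k\bar\rho_k(\bar p)\le1$. Thus $1-\theta\le\bar p\le p^*$, and its cost is at least $1/\bar p\ge1/p^*$.

(b) Raising a rate preserves (1), and each new rate has quantile function $\max_jQ_j$. Any competing common distribution stochastically dominates every $\gamma_j^0$, so its quantile function is at least $\max_jQ_j$. The cost is increasing in the rates. ∎

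## V. Closed-Form Examples

### A. Negative Aggregation Weights

Take categorical inputs with the same distribution on all devices, and static rates that are not all equal. By Lemma 1 and Remark 1, $\mu(x,\cdot)$ tends to the weighted least-squares line through the points $(\gamma_k,y_k(x))$. With $\bar\gamma=\mathbb E\Gamma$, its intercept is

$$\lim_{n\to\infty} f(x;w)=\sum_k\alpha_k\Big[1-\frac{\bar\gamma(\gamma_k-\bar\gamma)}{\operatorname{Var}\Gamma}\Big]y_k(x).$$

Every device with $\gamma_k>\bar\gamma+\operatorname{Var}\Gamma/\bar\gamma$ receives a negative weight.

### B. Effect of Lowering One Rate

Let two equally weighted devices share the input $(1,1)$, with labels $0$ and $1$. Exact minimizers have the following limits as $n\to\infty$.

| Rates $(\gamma_1,\gamma_2)$ | Training loss | Deployed prediction |
|---|---|---|
| $(0.11,\ 0.11)$ | $1/4$ | $1/2$ |
| $(0.109,\ 0.11)$ | $0$ | $-109$ |
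| $(0.10,\ 0.11)$ | $0$ | $-10$ |

The last two rows follow from Section V-A. For the first, put $p=1-\gamma$. A neuron with a nonpositive incoming weight is nonzero with probability at most $p^2$, so its second moment is at least $p^{-2}$ times its squared mean. For $v=(1,1)$, this ratio is the smaller number $(1+p)/(2p^2)$. Hence every contributing neuron of a minimizer has positive incoming weights. Its response is then constant in $u$, and Remark 1 gives $1/2$.

### C. Dropout of Units

Suppose instead that input and hidden units are dropped, and the inputs are generic. Given the retained input set $S$, the mean output is $f(x_S;w)/(1-\Gamma)$. The remaining variance vanishes under replication.

By the proof of Lemma 1, $f(x;w)$ can be chosen independently of all other values $f(x'_{S'};w)$. In the wide limit it therefore minimizes $\mathbb E[(1-\Gamma)^D(f/(1-\Gamma)-y)^2\mid x]$, which gives

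$$\lim_{n\to\infty}f(x;w)=\frac{\mathbb E[(1-\Gamma)^{D-1}y\mid x]}{\mathbb E[(1-\Gamma)^{D-2}\mid x]}.$$

The weights are now positive but exponentially tilted. For $D=512$, a device at rate $0.11$ has about $0.003$ times the weight of an equally large device at rate $0.10$.

## VI. Conclusion

Device-dependent dropout rates give the network an unintended feature whose deployment value, zero, lies outside the training range. Width and training time both amplify the resulting error, and aligning the rate distributions removes the amplification for optimal networks.

The analysis covers two-layer ReLU networks with squared loss and finitely many inputs. Its constants depend on the data and may be large in high dimension. The lower bounds require shared inputs with differing mean labels, and Theorem 1(c) requires a small rate for generic inputs. We report no experiments. Deep networks and cross-entropy loss remain open.

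## Appendix A: Proof of Theorem 1

Put $\nu=\gamma/n$, $\omega^2=\max\{\nu,\Delta^2\}$ and $s=\Delta/\omega^2$. Then $\Phi=\gamma s$ and $\omega\le\gamma/\sqrt{C_0}$. Take $C_0\ge\max\{2,\dim\mathcal P\}$. The other constants below do not depend on $C_0$. Define

$$B=\sqrt{W/\nu},\qquad R^2=\mathbb E(\mu(x,\Gamma)-\bar y)^2,\qquad X=\mathbb E\big[(y-\bar y)(\mu(x,\Gamma)-\mu(x,\gamma))\big].$$

Since $y-\bar y$ is orthogonal to functions of $x$, (4) gives

$$J(w)-F^*=R^2+\nu B^2-2X. \tag{6}$$

By Lemma 2(b), $|\mu'|\le CB$ and $|\mu''|\le CB/\sqrt\gamma$ on $[0,\gamma+\Delta]$. Consequently,

$$|X|\le C\Delta B,\qquad |X-\Delta\langle b,\mu'(\cdot,\gamma)\rangle|\le C\Delta^2B/\sqrt\gamma, \tag{7}$$

$$\mathcal E(w)\le R+C\gamma B. \tag{8}$$

*Part (a).* Comparison with the zero network gives $J(w)\le C$. By (4), $R\le C$ and $W\le C$. Now apply (8).

*Part (b).* For $\beta\ge0$, Lemma 1 allows the response

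$$g(x,u)=\frac{\ell(u)}{\ell(\gamma)}\big[\bar y(x)+\beta b(x)(u-\gamma)\big].$$

Realized as in Lemma 2(a), this competitor has

$$R^2+W\le C\omega^2(1+\beta)^2,\qquad X=\beta\Delta\|b\|^2+O(\Delta+\beta\Delta^2).$$

Optimality of $w$ therefore implies

$$J(w)-F^*\le C\omega^2(1+\beta)^2+C\Delta-2\beta\Delta\|b\|^2. \tag{9}$$

Taking $\beta=0$ and using (6) and (7), we obtain

$$R^2+\nu B^2\le C(\Delta B+\Delta+\omega^2). \tag{10}$$

If $\Delta^2\le\nu$, division by $\nu$ gives $B^2\le C(sB+s+1)$. Hence $B\le C(1+s)$.

Otherwise $s=1/\Delta$ and there are two rates. Since $R\le C$, the response $\mu$ is bounded at every pair $(x,\Gamma)$ of positive probability. Lemma 1 gives $g\in\mathcal P$ with the same values at these pairs and $\|g\|_{\mathcal P}\le C/\Delta$. Its first term in (4) equals that of $\mu$. Optimality yields $W\le C\nu/\Delta^2+\nu$, so again $B\le C(1+s)$.

Substituting into (10), with $\Delta=s\omega^2$, gives in both cases

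$$B\le C(1+s),\qquad R\le C\omega(1+s). \tag{11}$$

Together with (8), this proves (b).

*Part (c).* The claim is trivial if $s$ is below any fixed constant. Choose $\beta=\epsilon s$, with $\epsilon$ a sufficiently small constant and $s$ sufficiently large. Then (9) gives

$$J(w)-F^*\le\beta\Delta\big(C\epsilon+C/\beta-2\|b\|^2\big)\le-cs\Delta .$$

By (6), $X\ge cs\Delta$. Equations (7) and (11) now imply

$$\|\mu'(\cdot,\gamma)\|\ge cs-Cs\Delta/\sqrt\gamma\ge cs/2$$

for large $C_0$. Also, $\|\mu(\cdot,\gamma)-\bar y\|\le R+C\Delta B\le C\omega s$. Taylor's theorem at $u=\gamma$, evaluated at $u=0$, yields

$$\mathcal E(w)\ge\gamma\|\mu'(\cdot,\gamma)\|-C\omega s-C\gamma^{3/2}s\ge\gamma s\big(c-C/\sqrt{C_0}-C\sqrt\gamma\big).$$

For categorical inputs $\mu''=0$, so the last term is absent. In either case, a large $C_0$ bounds the bracket below by a positive constant. ∎

## Appendix B: Proof of Theorem 2

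Let $A_\Delta=\mathbb E[\psi_{x,\Gamma}\otimes\psi_{x,\Gamma}]$, so that $0\preceq\eta A_\Delta\preceq I$. Recursion (5) is gradient descent on $\frac12\mathbb E(g(x,\Gamma)-y)^2$. This loss never increases, and $g_t$ converges to its minimizer of least norm.

*Part (a).* We may assume $T^2/\sqrt n\le c\varepsilon$ for a small $c$, since otherwise the bound is trivial. In round $t$, let $\mu_t$ be the mean response, and let $\hat h_{ki}(x)$ be the masked output of neuron $i$ on device $k$ with $a_i$ replaced by $1$. Put

$$\hat f_k=\sum_ia_i\hat h_{ki},\qquad \hat\psi_{k,x}=\frac1n\sum_i\hat h_{ki}(x)\varphi_{v_i},$$

$$\xi_t=\max_{k,x}|\hat f_k(x)-\mu_t(x,\gamma_k)|+\max_{k,x}\|\hat\psi_{k,x}-\psi_{x,\gamma_k}\|_{\mathcal P}.$$

Let $\mathbb E_0$ average over $(\kappa,x,y)$ only, and let a superscript $+$ denote an updated weight. Then (2) gives exactly

$$\mu_{t+1}=\mu_t-\eta\,\mathbb E_0\big[(\hat f_\kappa(x)-y)\hat\psi_{\kappa,x}\big]+\sum_ia_i^+(\varphi_{v_i^+}-\varphi_{v_i}). \tag{12}$$

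Suppose $\|\mu_t-g_t\|_{\mathcal P}\le1$, $\xi_t\le1$ and all $\|v_i\|\le2$. The loss of $g_t$ is bounded, so $\mathbb E_0|\hat f_\kappa-y|\le C$. Hence

$$|a_i^+-a_i|\le C/n,\qquad\|v_i^+-v_i\|\le C|a_i|/n.$$

The map $v\mapsto\varphi_v$ is Lipschitz. Thus, while these conditions persist and $t<T$, (12) differs from the step (5) applied to $\mu_t$ by at most $C(\xi_t+T^2/n^2)$.

Let $S_t=\sum_{j<t}\xi_j$, and let $\tau$ be the first $t$ with $S_t>\delta$, where $\delta$ is a small constant times $\varepsilon$. Since $I-\eta A_\Delta$ is nonexpansive, induction gives, for $t\le T$ and $t<\tau$,

$$|a_i|\le\frac{Ct}n,\qquad\|v_i-v_i^{(0)}\|\le\frac{CT^2}{n^2},\qquad\|\mu_t-g_t\|_{\mathcal P}\le C\Big(S_t+\frac{T^3}{n^2}\Big).$$

These bounds maintain the conditions of the induction. They also give $\|\mu_t(\cdot,0)-g_t(\cdot,0)\|\le\varepsilon$.

The event $\{t<\tau\}$ is determined before the masks of round $t$ are drawn. On this event, independence across neurons bounds the conditional mean of the first part of $\xi_t$ by $C(\sum_ia_i^2)^{1/2}\le CT/\sqrt n$.

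The second part consists of the mask fluctuation, the displacement of the $v_i$, and the sampling error of the initial $v_i$. Their expected sizes are $O(n^{-1/2})$, $O(T^2/n^2)$ and $O(n^{-1/2})$, respectively. Hence $\mathbb ES_{\min\{\tau,T\}}\le CT^2/\sqrt n$. Markov's inequality gives $\Pr\{\tau\le T\}\le CT^2/(\delta\sqrt n)$.

*The exceptional set.* For $0\le j\le r$, let $L_\gamma^j$ send $g\in\mathcal P$ to its Taylor coefficients of orders $0,\dots,j$ at $u=\gamma$, for all inputs. By Lemma 1, this map is onto for every $\gamma\in[0,1)$. Its least-norm right inverse $L^*(LL^*)^{-1}$ is therefore rational in $\gamma$ and bounded on $[0,\theta]$. The case $j=0$ gives $\|g^*\|_{\mathcal P}\le C$, and hence $\|g^*(\cdot,0)-\bar y\|\le C\gamma$.

Let $H_\gamma^jd$ be the least-norm function with Taylor data $(0,\dots,0,d)$, and put $M_\gamma^jd=(H_\gamma^jd)(\cdot,0)$. Taylor expansion gives

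$$M_\gamma^j=(-\gamma)^jI+O(\gamma^{j+1})\qquad\text{as }\gamma\to0 .$$

Thus $\det M_\gamma^j$ is a nonzero rational function. Exclude its finitely many zeros for $1\le j\le r$.

*Part (b).* Let $\Pi$ be the orthogonal projection onto $\ker A_0=\{g:g(\cdot,\gamma)=0\}$. On this subspace, $\langle g,A_\Delta g\rangle_{\mathcal P}\le C\Delta^2\|g\|_{\mathcal P}^2$. By the min–max principle, $A_\Delta$ has $\dim\ker A_0$ eigenvalues of size $O(\Delta^2)$.

Since $A_\Delta\to A_0$, their spectral projection tends to $\Pi$, and the other eigenvalues stay above some $\lambda>0$. Uniformly in $i\ge0$,

$$\|(I-\eta A_\Delta)^i-\Pi\|\le(1-\eta\lambda)^i+Ci\Delta^2+o(1). \tag{13}$$

The difference $e_t=g_t-g^*$ satisfies $e_{t+1}=(I-\eta A_\Delta)e_t+\eta q_\Delta$, where

$$q_\Delta=\mathbb E[(y-g^*(x,\Gamma))\psi_{x,\Gamma}]=\Delta q+O(\Delta^2),$$

$$q=\mathbb E[b(x)\psi'_{x,\gamma}]-\mathbb E[Z\,(g^*)'(x,\gamma)\,\psi_{x,\gamma}].$$

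Because $\Pi e_0=0$, summing the recursion and applying (13) gives

$$e_t=\eta t\Delta\,\Pi q+o(1+t\Delta).$$

The vectors $\psi_{x,\gamma}$ and $\psi'_{x,\gamma}$ are linearly independent, since $L_\gamma^1$ is onto. As $b\ne0$, it follows that $\Pi q\ne0$. Moreover, $\Pi q$ lies in their span and vanishes at $u=\gamma$. It therefore equals $H_\gamma^1d_0$ for some $d_0\ne0$. Take $h=\eta M_\gamma^1d_0\ne0$.

*Part (c).* By Lemma 1, the values $y_k(x)$ can be interpolated at the $K$ rates. Hence $g_\infty$ is their least-norm interpolant.

Express the interpolation conditions through Newton divided differences of orders $0,\dots,K-1$. As $\Delta\to0$, the constraint map tends to the surjective map $L_\gamma^{K-1}$, so the least-norm right inverses converge. The prescribed difference of order $j$ is $\Delta^{-j}$ times the divided difference of the $y_k$ over $z_1,\dots,z_{j+1}$. After multiplication by $\Delta^{K-1}$, the data tend to $(0,\dots,0,d)$. Therefore

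$$\Delta^{K-1}g_\infty(\cdot,0)\to M_\gamma^{K-1}d\ne0 .\qquad∎$$

## Appendix C: Proof of Theorem 3

*Part (a).* Use the notation of Appendix A. Equations (6) and (8) require only $\Delta\le\gamma/2$. Alignment gives $X=0$ for every network, so $J-F^*=R^2+\nu B^2$. Since $\sqrt\nu\le\gamma$, the claim follows from (8) whenever $R^2+\nu B^2\le C\nu$.

For categorical inputs, the competitor $g=\bar y$ gives this bound. For generic inputs, choose $M=\min\{|\operatorname{supp}Z|,D-1\}$ distinct support points of $Z$, with corresponding rates $u_1,\dots,u_M$. Put

$$g(x,u)=\bar y(x)\Big[1-\prod_{j=1}^M\frac{u-u_j}{1-u_j}\Big].$$

This function vanishes at $u=1$ and has degree less than $D$. It thus lies in $\mathcal P$, with bounded norm.

If $Z$ has fewer than $D$ support points, then $g(x,\Gamma)=\bar y$ and the required bound follows. Otherwise, the comparison gives

$$R^2+\nu B^2\le C(\Delta^{2(D-1)}+\nu).$$

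Only the case $\Delta^{2(D-1)}>\nu$ remains, and there $R\le C\Delta^{D-1}$. Since $Z$ has at least $D$ support points, its $L^2$ seminorm is a norm on polynomials of degree less than $D$. Every coefficient of $z\mapsto\mu(x,\gamma+\Delta z)-\bar y(x)$ is therefore $O(\Delta^{D-1})$. Evaluation at $z=-\gamma/\Delta$ gives $\mathcal E(w)\le C\gamma^{D-1}\le C\gamma$.

*Part (b).* Bounded distributions are determined by their moments, so $j$ exists. The support of $Z$ has at least $j+1$ points. Otherwise the common moments of orders $0,\dots,j-1$ would force the conditional distributions to coincide.

Let $P_0,\dots,P_j$ be the orthonormal polynomials for the distribution of $Z$. Use the single input $x=(1,\dots,1)\in\mathbb R^{j+1}$ and the labels

$$y=\mathbb E[P_j(Z)\mid\kappa].$$

This input is categorical if $j=1$ and generic otherwise. By Lemma 1 and $\varphi_{e_1}=1$, the space $\mathcal P$ consists of all polynomials of degree at most $j$.

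By the choice of $j$, we have $\bar y=0$, $\mathbb E[yP_i(Z)]=0$ for $i<j$, and $\mathbb E[yP_j(Z)]=\mathbb Ey^2>0$. Remark 1 now gives

$$\mu(x,u)\to(\mathbb Ey^2)\,P_j\big((u-\gamma)/\Delta\big).$$

The convergence is coefficientwise, because the support has at least $j+1$ points. Set $u=0$ and $P=(\mathbb Ey^2)P_j$. ∎

## References

[1] S. Xie, D. Wen, X. Liu, C. You, T. Ratnarajah, and K. Huang, "Federated dropout: Convergence analysis and resource allocation," arXiv:2501.00379.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. Caldas, J. Konečný, H. B. McMahan, and A. Talwalkar, "Expanding the reach of federated learning by reducing client resource requirements," arXiv:1812.07210.

[4] D. Wen, K.-J. Jeon, and K. Huang, "Federated dropout—A simple approach for enabling federated learning on resource constrained devices," *IEEE Wireless Commun. Lett.*, 2022.

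[5] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov, "Dropout: A simple way to prevent neural networks from overfitting," *JMLR*, 2014.

[6] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," arXiv:2310.08670.

[7] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484.

[8] Y. Demidovich, G. Malinovsky, E. Shulgin, and P. Richtárik, "MAST: Model-agnostic sparsified training," arXiv:2311.16086.

[9] D. P. Helmbold and P. M. Long, "Surprising properties of dropout in deep networks," arXiv:1602.04484.

[10] O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, and A. Senen-Cerda, "Universal approximation in dropout neural networks," arXiv:2012.10351.

[11] L. Chizat, P. Marion, and Y. Yesbay, "Phase diagram of dropout for two-layer neural networks in the mean-field regime," arXiv:2510.07554.

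[12] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[13] A. Moayedikia and A. Troncoso Lora, "Capacity confounds and coverage guarantees in adaptive sub-model federated learning," arXiv:2608.07157.

[14] S. Wager, S. Wang, and P. Liang, "Dropout training as adaptive regularization," *NeurIPS*, 2013.

[15] J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, and R. Vidal, "Dropout as a low-rank regularizer for matrix factorization," *AISTATS*, 2018.

[16] W. E, C. Ma, and L. Wu, "A comparative analysis of optimization and generalization properties of two-layer neural network and random feature models under gradient descent dynamics," *Sci. China Math.*, 2020.

[17] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, 2002.
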